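# How much completeness does directional metric regularity need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huynh and Théra proved that directional metric regularity of a closed multifunction survives small Lipschitz perturbations when the domain is complete, even if the normed image space is not. We determine how far completeness of the domain can be relaxed, for all metric spaces whose completion is a length space. The answer depends on the points of the completion that are missing from the domain near the reference point. If the image space is incomplete, there must be none. If it is complete and the direction is nonzero, they must be free ends of arcs. For ordinary metric regularity with a complete image space, they may form any set that contains no Cantor set. These conditions are sufficient in every metric space. In particular, the Lyusternik–Graves theorem with Banach image space holds, with its usual constant, on the irrationals and on Bernstein sets, where the directional theorem fails. For ordinary metric regularity between Banach spaces, we also determine how far closedness of the graph can be relaxed.

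*MSC:* 49J53, 49J52, 54E50.

## 1. Introduction

Much of the usefulness of metric regularity comes from its stability under small Lipschitz perturbations. This principle originates with Lyusternik [15] and Graves [9], and was put in metric form by Dmitruk, Milyutin and Osmolovskii [4]. We refer to [6, 13] for its history and to [5, 8] for the optimality of its constant. The usual proofs produce a Cauchy sequence of approximate solutions, and so they assume that the domain or the graph is complete.

Let $X$ be a metric space with completion $\hat X$, and let $Y$ be a real normed space. We write $B(x,r)$ for an open ball; balls centered at points of $\hat X$ are taken in $\hat X$. The set $\operatorname{cone}A$ is $\bigcup_{\lambda\ge0}\lambda A$. For $g:X\to Y$, the number $\operatorname{lip}g(x_0)$ is the infimum of the Lipschitz constants of $g$ on neighborhoods of $x_0$. A *Cantor set* is a homeomorphic copy of $\{0,1\}^{\mathbb N}$. A *length space* is a metric space in which the distance between two points is the infimum of the lengths of the paths joining them.

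A multifunction $F:X\rightrightarrows Y$ is *closed* if its graph $\operatorname{gph}F$ is closed in $X\times Y$. It is *metrically regular* at $(x_0,y_0)\in\operatorname{gph}F$ with modulus $\tau>0$ if
$$d(x,F^{-1}(y))\le\tau\,d(y,F(x))\tag{1}$$
for all $(x,y)\in X\times Y$ near $(x_0,y_0)$.

Arutyunov, Avakov and Izmailov [1] introduced a directional version of (1) and proved its stability under an inner semicontinuity assumption. Ioffe [12] removed that assumption for Banach image spaces. Huynh and Théra [11] then removed completeness of the image space, keeping that of the domain. The stability of other directional notions is studied in [7, 10]. Without any completeness, the closest result we know is Cibulka's [3, Theorem 5.1]. It shows that an approximate form of regularity is stable, but does not provide exact solutions.

Our aim is to find out whether completeness of the domain can be relaxed in [11] as well. For Ekeland's principle, on which [11] rests, it cannot [17]. The perturbation theorem behaves differently. On a dense subset of a Banach space, the ordinary theorem with a complete image space holds exactly when the complement contains no Cantor set near the reference point. Each of the two extensions in [11], a nonzero direction and an incomplete image space, by itself forces the domain to be locally complete.

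The positive results come from showing that a solution lost in $\hat X\setminus X$ has other solutions nearby. The idea of obtaining a second solution from a second point of a fiber, and the constant $1/2$ that accompanies it, go back to Saint Raymond's work on multivalued contractions [16]. See Arutyunov and Gel'man [2] for the cardinality of coincidence sets.

Section 2 states the characterization. Sections 3 and 4 prove sufficiency for ordinary and for directional regularity. Section 5 constructs the counterexamples, completes the proof, and treats nonclosed graphs and group-valued mappings.

## 2. Characterization of the admissible domains

We use the definition of [1] in the form given in [11].

**Definition 1.** The multifunction $F$ is *metrically regular in the direction* $\bar y\in Y$ at $(x_0,y_0)\in\operatorname{gph}F$, with modulus $\tau$, if there are $\varepsilon,\delta>0$ such that (1) holds whenever
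$$d(x,x_0)<\varepsilon,\quad\|y-y_0\|<\varepsilon,\quad d(y,F(x))<\varepsilon,\quad y\in F(x)+\operatorname{cone}B(\bar y,\delta).$$

Metric regularity implies regularity in every direction. Conversely, regularity in the direction $0$ is metric regularity. Indeed, the cone is then $Y$, and the restriction $d(y,F(x))<\varepsilon$ can be dropped near $(x_0,y_0)$ because $d(x,F^{-1}(y))\le d(x,x_0)+\tau\|y-y_0\|$.

We shall use two known results.

**Theorem 1.** *Let $X$ be complete, let $Y$ be normed, and let $F:X\rightrightarrows Y$ be closed.*

(i) (Lyusternik–Graves; see [4] and [6, Theorem 5E.1].) *If $F$ is metrically regular at $(x_0,y_0)$ with modulus $\tau$ and $g$ is $L$-Lipschitz near $x_0$ with $\tau L<1$, then $F+g$ is metrically regular at $(x_0,y_0+g(x_0))$ with every modulus greater than $\tau/(1-\tau L)$.*

(ii) ([11, Theorem 8].) *If $F$ is metrically regular in the direction $\bar y$ at $(x_0,y_0)$, there is $L>0$ such that $F+g$ is metrically regular in the direction $\bar y$ at $(x_0,y_0+g(x_0))$ whenever $\operatorname{lip}g(x_0)<L$.*

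Part (i) follows from the iteration $x_{n+1}\in F^{-1}(y-g(x_n))$. Its steps can be chosen to decrease geometrically with any ratio greater than $\tau L$. This argument also works when $Y$ is an abelian group with a translation-invariant metric.

**Definition 2.** A point $a\in\hat X$ is a *free end* if it has a neighborhood in $\hat X$ that is homeomorphic to $[0,1]$, with $a$ corresponding to $0$.

Our main result is the following.

**Theorem 2.** *Let $X$ be a metric space, $x_0\in X$, $Y\ne\{0\}$ a normed space and $\bar y\in Y$. Consider the following statements.*

(i) *For every closed $F:X\rightrightarrows Y$ that is metrically regular in the direction $\bar y$ at a point $(x_0,y_0)$ of its graph, there is $L>0$ such that $F+g$ is metrically regular in the direction $\bar y$ at $(x_0,y_0+g(x_0))$ whenever $\operatorname{lip}g(x_0)<L$.*

(ii) *The same conclusion holds for all such $F$ and all $g$ with $\operatorname{lip}g(x_0)=0$.*

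(iii) *For some $r>0$, the set $R=B(x_0,r)\setminus X$ satisfies the applicable condition below:*

- (a) *if $Y$ is incomplete, $R$ is empty;*
- (b) *if $Y$ is complete and $\bar y\ne0$, every point of $R$ is a free end;*
- (c) *if $Y$ is complete and $\bar y=0$, $R$ contains no Cantor set.*

*Then* (iii)$\Rightarrow$(i)$\Rightarrow$(ii). *If $\hat X$ is a length space, the three statements are equivalent.*

The proof is completed in Section 5. Since a Banach space has no free ends, we obtain the following at once.

**Corollary 1.** *Let $X$ be a dense subset of a Banach space $E\neq\{0\}$. Then statement* (i) *of Theorem 2 holds if and only if one of the following holds:*

- *$x_0$ is an interior point of $X$;*
- *$Y$ is complete, $\bar y=0$, and some neighborhood of $x_0$ contains no Cantor subset of $E\setminus X$.*

If $E$ is separable and $X$ is Borel, the condition on Cantor sets says that $E\setminus X$ is countable near $x_0$, by the perfect set theorem [14]. It holds for the irrationals, although the contraction $x\mapsto x/2$ has no fixed point there. It also holds for both members of a Bernstein partition of a separable $E$, that is, a partition into two sets neither of which contains a Cantor set [14].

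Case (b) admits spaces that are not locally complete. For an example, join segments of lengths $1/k$, $k\ge1$, at a common endpoint $x_0$, use the path metric, and delete their other endpoints.

## 3. Robustness of metric regularity on incomplete spaces

In this section $Y$ is a Banach space and $F$ need not be closed. Let $\hat F:\hat X\rightrightarrows Y$ be the multifunction whose graph is the closure of $\operatorname{gph}F$ in $\hat X\times Y$. Put
$$D_F=\operatorname{gph}\hat F\setminus\operatorname{gph}F.$$
Lipschitz mappings into $Y$ are extended to $\hat X$ by continuity, without change of notation.

**Definition 3.** An *oblique Cantor set* is a set $\{(x,h(x)):x\in C\}$, where $C\subseteq\hat X$ is a Cantor set and $h:\hat X\to Y$ is Lipschitz and one-to-one on $C$.

**Theorem 3.** *Let $X$ be a metric space, $Y$ a Banach space, and $F:X\rightrightarrows Y$ metrically regular at $(x_0,y_0)$ with modulus $\tau$. Suppose that some neighborhood of $(x_0,y_0)$ contains no oblique Cantor subset of $D_F$. If $g$ is $L$-Lipschitz near $x_0$ and $\tau L<1$, then $F+g$ is metrically regular at $(x_0,y_0+g(x_0))$ with every modulus $\kappa>\tau/(1-\tau L)$.*

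If $F$ is closed, then $D_F\subseteq(\hat X\setminus X)\times Y$. The hypothesis on $D_F$ then follows from condition (c) of Theorem 2.

The proof depends on the following lemma. It shows in particular that a perturbation below the Lyusternik–Graves threshold cannot make a solution isolated.

**Lemma 1.** *Let $Z$ be a complete metric space, and let $\Phi:Z\rightrightarrows Y$ be closed and metrically regular at $(a,v)$ with modulus $\tau$. Let $h$ be $L$-Lipschitz near $a$, with $h(a)=0$ and $\tau L<1$. Put*
$$S_\lambda=\{x\in Z:\ v\in\Phi(x)+\lambda h(x)\},\qquad0\le\lambda\le1.$$
*If $h$ vanishes on $S_1$ near $a$, then $S_0$ and $S_1$ coincide near $a$.*

*Proof.* Fix $\kappa>\tau/(1-\tau L)$ and an integer $N>\kappa L$. Near $a$, the set $S_1$ is closed and is contained in every $S_\lambda$. Since $a\in S_1$, we also have
$$\|h(x)\|\le L\,d(x,S_1)\quad\text{for $x$ near $a$}.$$

Suppose that $S_\mu$ coincides with $S_1$ near $a$ for some $\mu\in[1/N,1]$, and let $\lambda=\mu-1/N$. By Theorem 1(i), $\Phi+\mu h$ is metrically regular at $(a,v)$ with modulus $\kappa$. Hence every $x\in S_\lambda$ close to $a$ satisfies
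$$d(x,S_1)=d(x,S_\mu)\le\kappa\,d\big(v,\Phi(x)+\mu h(x)\big)\le\frac\kappa N\|h(x)\|\le\frac{\kappa L}N\,d(x,S_1).$$
Thus $x\in S_1$, and $S_\lambda$ also coincides with $S_1$ near $a$. Starting from $\mu=1$, we reach $\lambda=0$ in $N$ steps. ∎

*Proof of Theorem 3.* We may assume that $g(x_0)=0$. After multiplying $g$ by a Lipschitz cutoff equal to $1$ near $x_0$, we may also assume that it is Lipschitz on all of $\hat X$.

Choose $r>0$ such that $g$ is $L$-Lipschitz on $B(x_0,r)$ and such that the set
$$W=B(x_0,r)\times B(y_0,(L+1)r)$$
has two properties: (1) holds on $W\cap(X\times Y)$, and $W\cap D_F$ contains no oblique Cantor set. Approximating points of $\operatorname{gph}\hat F$ by points of $\operatorname{gph}F$ in (1) gives
$$d(x,F^{-1}(v))\le\tau\,d(v,\hat F(x))\quad\text{for all }(x,v)\in W.\tag{2}$$
Consequently, $\hat F$ is metrically regular with modulus $\tau$ at every point of $W\cap\operatorname{gph}\hat F$. Moreover, for each such point $(x,v)$, the point $x$ lies in the closure of $F^{-1}(v)$.

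Fix $y\in B(y_0,r)$ and consider the closed set $S=(\hat F+g)^{-1}(y)$. We claim that
$$S\cap B(x_0,r)\subseteq\operatorname{cl}\big[(F+g)^{-1}(y)\big].\tag{3}$$
Otherwise there is a nonempty relatively open subset $O$ of $S\cap B(x_0,r)$ that misses $(F+g)^{-1}(y)$. Then $(x,y-g(x))\in W\cap D_F$ for every $x\in O$.

Suppose that $g$ is constant on a neighborhood, relative to $O$, of some $a\in O$. Apply Lemma 1 with $\Phi=\hat F$, $v=y-g(a)$ and $h=g-g(a)$. It shows that $S$ and $\hat F^{-1}(v)$ coincide near $a$. By (2), there are points $x\in F^{-1}(v)$ arbitrarily close to $a$. Those close enough lie in $O$ and satisfy $g(x)=g(a)$. For them $y\in F(x)+g(x)$, contrary to the choice of $O$.

So $g$ is nonconstant on every nonempty open subset of $O$. Each closed ball of $S$ of positive radius contained in $O$ therefore contains two closed balls of arbitrarily small positive radii whose images under $g$ are disjoint. Iterating this construction with radii tending to zero, and using the completeness of $S$, we obtain a Cantor set $C\subseteq O$ on which $g$ is one-to-one. Then $\{(x,y-g(x)):x\in C\}$ is an oblique Cantor subset of $W\cap D_F$. This contradiction proves (3).

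By Theorem 1(i), $\hat F+g$ is metrically regular at $(x_0,y_0)$ with modulus $\kappa$. For $(x,y)\in X\times Y$ close to $(x_0,y_0)$, the bound $d(x,S)\le d(x,x_0)+\kappa\|y-y_0\|$ shows that $d(x,S)$ can be computed inside $B(x_0,r)$. By (3),
$$d\big(x,(F+g)^{-1}(y)\big)=d(x,S)\le\kappa\,d\big(y,\hat F(x)+g(x)\big)\le\kappa\,d\big(y,F(x)+g(x)\big).\qquad∎$$

## 4. Robustness in a nonzero direction

Lemma 1 corrects errors in arbitrary directions, which Definition 1 does not allow. Near a free end we can recover this freedom, because an approximating path has to pass through every nearby point.

**Theorem 4.** *Let $X$ be a metric space such that every point of $\hat X\setminus X$ near $x_0$ is a free end, and let $Y$ be a Banach space. Let $F:X\rightrightarrows Y$ be closed and satisfy Definition 1 with modulus $\tau$ and with $0<\delta<\|\bar y\|$. If*
$$\operatorname{lip}g(x_0)<\frac{\delta}{10\,\tau\|\bar y\|},$$
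*then $F+g$ is metrically regular in the direction $\bar y$ at $(x_0,y_0+g(x_0))$ with modulus $2\tau$.*

*Proof.* We may assume that $\|\bar y\|=1$ and $g(x_0)=0$. Choose a local Lipschitz constant $L$ for $g$ and a number $\sigma\in(\tau,8\tau/7)$ such that $q:=\sigma L<\delta/10$. Put $Q=\operatorname{cone}B(\bar y,\delta)$ and $H=F+g$. For $u\in X$ near $x_0$ we have $\hat H(u)=H(u)$, because $F$ is closed.

Whenever Definition 1 applies to a pair $(u,w)$, it provides a point $u'$ with
$$u'\in F^{-1}(w),\qquad d(u,u')\le\sigma\,d(w,F(u)).\tag{4}$$
All the constructions below move by at most a fixed multiple of the initial residual. They therefore stay in the region where (4) applies, provided that the initial point is close to $(x_0,y_0)$ and the residual is small.

*Step 1: an iteration.* Suppose that $(u_0,z_0)\in\operatorname{gph}H$ and $y\in z_0+sB(\bar y,\delta/2)$ with $s>0$. Put $s_n=2^{-n}s$. We construct points $(u_n,z_n)\in\operatorname{gph}H$ such that
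$$y\in z_n+s_nB(\bar y,\delta/2),\qquad d(u_n,u_{n+1})\le\sigma s_n.\tag{5}$$

Given $(u_n,z_n)$, let $w=y-s_{n+1}\bar y-g(u_n)$. Then
$$w-(z_n-g(u_n))\in s_{n+1}B(\bar y,\delta),$$
so $w\in F(u_n)+Q$ and $d(w,F(u_n))\le s_n$. Take $u_{n+1}\in F^{-1}(w)$ from (4), and put $z_{n+1}=w+g(u_{n+1})$. We have
$$\|y-z_{n+1}-s_{n+1}\bar y\|\le qs_n<\delta s_{n+1}/2,$$
which continues the induction.

The sequence $(u_n)$ converges to some $a\in\hat X$, and
$$y\in\hat H(a),\qquad d(u_n,a)\le2\sigma s_n.\tag{6}$$
The condition on $z_0$ is open, so by approximation we also get
$$z\in\hat H(u),\ \ z'\in z+sB(\bar y,\delta/2)\quad\Longrightarrow\quad\exists\,u'\in\hat H^{-1}(z'):\ d(u,u')\le3\sigma s.\tag{7}$$

*Step 2: starting the iteration.* Let $x\in X$ and $y\in H(x)+\operatorname{cone}B(\bar y,\delta/2)$. The case $d(y,H(x))=0$ is trivial, so assume that $s:=d(y,H(x))/4$ is positive. Write
$$y-g(x)=w+\lambda(\bar y+e),\qquad w\in F(x),\quad\lambda\ge0,\quad\|e\|<\delta/2.$$
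Then $4s\le2\lambda$, and hence
$$y-g(x)-s\bar y-w=(\lambda-s)\Big(\bar y+\frac\lambda{\lambda-s}\,e\Big)\in Q.$$
By (4), there is $u_0\in F^{-1}(y-g(x)-s\bar y)$ with $d(x,u_0)\le5\sigma s$. The point $z_0=y-s\bar y+g(u_0)-g(x)$ lies in $H(u_0)$ and satisfies $\|y-z_0-s\bar y\|\le5qs<\delta s/2$.

Step 1 now yields a point $a$ with
$$d(x,a)\le7\sigma s\le2\tau\,d(y,H(x)).$$
It remains to prove that $a\in\operatorname{cl}H^{-1}(y)$. Suppose not. Then $a\notin X$, so $a$ is a free end. Let $I$ be an arc with endpoint $a$ that is a neighborhood of $a$. Choose $\rho\in(0,s)$ such that $B(a,\rho)$ lies in $I$, misses the other endpoint of $I$, and misses $H^{-1}(y)$.

The points of $B(a,\rho)\setminus\{a\}$ have neighborhoods homeomorphic to an open interval. They are not free ends, so they belong to $X$. Thus $a$ is the only point of $\hat H^{-1}(y)$ in $B(a,\rho)$.

*Step 3: the cone condition holds near $a$.* Fix $n$ with $5\sigma s_n<\rho$. Divide the segment $[z_n,y]$ into $N$ equal parts and apply (7) to each part in turn, starting from $u_n$. This gives a chain in $\hat X$ with steps at most $3\sigma s_n/N$. At each point of the chain, the value of $\hat H$ meets $[z_n,y]$. The chain stays in $B(a,\rho)$ and ends in $\hat H^{-1}(y)$, so it ends at $a$.

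A homeomorphism of $I$ onto $[0,1]$ is uniformly continuous. Hence, as $N\to\infty$, every point $u$ of the subarc from $a$ to $u_n$ is a limit of chain points. Since $[z_n,y]$ is compact, $\hat H(u)$ meets it. This subarc is a neighborhood of $a$, because $u_n\ne a$. So there is $\rho'\in(0,\rho)$ such that
$$y-g(u)\in F(u)+Q\quad\text{for all }u\in B(a,\rho')\setminus\{a\}.\tag{8}$$

*Step 4: a second solution.* Since $Y$ is complete, $v=y-g(a)$ belongs to $Y$. By (5) and (6),
$$v-(z_n-g(u_n))\in s_nB(\bar y,\delta)\quad\text{for all }n.$$
Hence $d(u_n,F^{-1}(v))\to0$ by (4). Choose $p_1\in F^{-1}(v)$ with $t:=d(p_1,a)<\rho'/2$. Note that $t>0$, because $p_1\in X$.

Put $p_0=a$. By (8) and (4), we can choose successively
$$p_{j+1}\in F^{-1}(y-g(p_j)),\qquad d(p_{j+1},p_j)\le\sigma\|g(p_j)-g(p_{j-1})\|\le q\,d(p_j,p_{j-1}).$$
Indeed, these points stay within $tq/(1-q)\le t/9$ of $p_1$, and so remain in $B(a,\rho')\setminus\{a\}$. Their limit lies in the same set, hence in $X$, and it belongs to $H^{-1}(y)$. This contradicts the choice of $\rho$. ∎

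## 5. Sharpness of the assumptions

Two constructions give the necessity in Theorem 2. The first produces metrically regular multifunctions. In it, $\hat Y$ denotes the completion of $Y$.

**Lemma 2.** *Let $\hat X$ be a length space and $K\subseteq\hat X$ a nonempty compact set. Let $g:\hat X\to\hat Y$ be $L$-Lipschitz, with $g(X)\subseteq Y$. Suppose that for every $y\in Y$ the set $\{a\in K:y+g(a)\ne0\}$ is dense in $K$. For $M>L$, define the closed multifunction*
$$F(x)=\{y\in Y:\ \|y+g(x)\|\ge M\,d(x,K)\},\qquad x\in X.\tag{9}$$
*Then* (1) *holds on all of $X\times Y$ with $\tau=1/(M-L)$. This remains true if we delete from $\operatorname{gph}F$ any set of points at which equality holds in* (9).

*Proof.* Fix $y\in Y$ and put $f(u)=M\,d(u,K)-\|y+g(u)\|$ for $u\in\hat X$. The set $O=\{f<0\}$ is open, so $O\cap X$ is dense in it. Moreover $O\cap X\subseteq F^{-1}(y)$ and $f(x)\le d(y,F(x))$ for $x\in X$. Both facts survive the deletions. It therefore suffices to show that $d(x,O)\le f(x)/(M-L)$ when $f(x)\ge0$.

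Given $\eta>0$, choose $a\in K$ with $y+g(a)\ne0$ and a path $\gamma$ from $x$ to $a$, parametrized by arc length, of length $\ell<d(x,K)+\eta$. Then $\gamma(\ell)=a\in O$, and
$$f(\gamma(t))\le M(\ell-t)-\|y+g(x)\|+Lt\le f(x)+M\eta-(M-L)t\qquad(0\le t\le\ell).$$
So $\gamma$ meets $O$ either at its endpoint or, if that comes earlier, immediately after time $(f(x)+M\eta)/(M-L)$. Letting $\eta\to0$ proves the claim. ∎

The second construction provides two disjoint ways of approaching a missing point.

**Lemma 3.** *Let $\hat X$ be a length space, let $a\in\hat X\setminus X$ not be a free end, and let $r>0$. There exist a sequence $P\subseteq X\cap B(a,r)$ converging to $a$ and a lower semicontinuous function $\psi:\hat X\to[0,+\infty]$ with the following properties:*

(i) *$\psi\ge d(\cdot,a)$, and $\operatorname{dom}\psi:=\{\psi<+\infty\}$ is contained in $B(a,r)\setminus P$;*

(ii) *$\inf_X\psi=0$;*

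(iii) *if $x\in X\cap\operatorname{dom}\psi$ and $0<s<\psi(x)$, then $d\big(x,X\cap\{\psi\le s\}\big)\le\psi(x)-s$.*

*Proof.* The image of a rectifiable path between two distinct points contains an injective rectifiable path between them. So there is an injective $1$-Lipschitz path $\gamma:[0,\ell]\to\hat X$ with $\gamma(0)=a$ and $0<\ell\le r/2$.

Its image is compact and is not a neighborhood of $a$. Since $X$ is dense, we can choose $P\subseteq X\cap B(a,r)$ converging to $a$ and disjoint from this image. Put $\rho(t)=d(\gamma(t),P)/2$. Then $\rho(0)=0$, and $0<\rho(t)\le t/2$ for $t>0$. Define
$$\psi(x)=\inf\{t+d(x,\gamma(t)):\ 0\le t\le\ell,\ \ d(x,\gamma(t))\le\rho(t)\}.$$
By compactness, $\psi$ is lower semicontinuous, and the infimum is attained when it is finite.

We have $\psi\ge d(\cdot,a)$ by the triangle inequality, and $\operatorname{dom}\psi$ lies within distance $3\ell/2$ of $a$. For $p\in P$, the number $d(p,\gamma(t))$ is positive and at least $2\rho(t)$, so $p\notin\operatorname{dom}\psi$. This proves (i).

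If $0<t'\le\ell$ and $t'<s$, then $\psi\le s$ on a neighborhood of $\gamma(t')$. This gives (ii).

For (iii), let $t$ attain the infimum at $x$. Since $x\ne a$, we have $t>0$.

If $s\le t$, use the neighborhoods just mentioned and the inequality $d(x,\gamma(t'))\le\psi(x)-t'$, and let $t'\uparrow s$.

If $s>t$, then $0<s-t<d(x,\gamma(t))\le\rho(t)$, so $\psi\le s$ on the open ball $B(\gamma(t),s-t)$. The set $X$ is dense in this ball. In a length space, its distance from $x$ is $d(x,\gamma(t))-(s-t)=\psi(x)-s$. ∎

*Proof of Theorem 2.* The implication (i)$\Rightarrow$(ii) is immediate. For (iii)$\Rightarrow$(i), case (b) is Theorem 4 and case (c) follows from Theorem 3. In case (a), a small closed ball around $x_0$ is complete. Restriction to this ball does not affect directional regularity at $x_0$, so Theorem 1(ii) applies.

Now let $\hat X$ be a length space and suppose that (iii) fails. In each case we construct a compact set $K$, a closed multifunction $F$ that is regular in the direction $\bar y$ at $(x_0,0)$, and a mapping $g$ with $g(x_0)=0$ and $\operatorname{lip}g(x_0)=0$. The sum $H=F+g$ will have the following property.

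> $(\ast)$ We have $H^{-1}(0)=\{x_0\}$. There are points $a\in K\setminus\{x_0\}$ arbitrarily close to $x_0$, each of which is the limit of a sequence $(x_n)$ in $X$ with $0\in H(x_n)+\operatorname{cone}B(\bar y,\delta)$ for all $\delta>0$ and $d(0,H(x_n))\to0$.

Since $d(x_n,H^{-1}(0))\to d(a,x_0)>0$, property $(\ast)$ rules out regularity of $H$ in the direction $\bar y$. So it disproves (ii).

In cases (a) and (b), choose points $a_k\in\hat X\setminus X$, $k\ge1$, such that the numbers $r_k=d(a_k,x_0)/4$ satisfy $r_1<1$ and $r_{k+1}\le r_k/4$. In case (b), choose points that are not free ends. The balls $B(a_k,r_k)$ are pairwise disjoint. In both cases put $K=\{x_0,a_1,a_2,\dots\}$.

*Case (a).* Take $w\in\hat Y\setminus Y$ and points $w_j\in Y$ with $w_0=0$ and $\|w_j-w\|\le2^{-j}$ for $j\ge1$. Define $c:[0,\infty)\to\hat Y$ by $c(0)=w$, $c(2^{-j})=w_j$, affine interpolation between these nodes, and $c=0$ on $[1,\infty)$. This mapping is Lipschitz, and after multiplying it by a constant we may assume that it is $1$-Lipschitz. We have $c(t)\in Y$ exactly when $t>0$. Put
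$$g(x)=\sum_{k\ge1}2^{-k}r_k\,c\big(d(x,a_k)/r_k\big).$$
The $k$th term is $2^{-k}$-Lipschitz and vanishes outside $B(a_k,r_k)$. Hence $g$ is Lipschitz, $g(x_0)=0$ and $\operatorname{lip}g(x_0)=0$. Moreover $g(X)\subseteq Y$, while $g(a_k)\notin Y$ for every $k$.

Lemma 2 applies and gives a metrically regular $F$ with
$$H(x)=\{y\in Y:\ \|y\|\ge M\,d(x,K)\}.\tag{10}$$
Here $K\cap X=\{x_0\}$, $d(0,H(x))=M\,d(x,K)$, and $H(x)+\operatorname{cone}B(\bar y,\delta)=Y$. So $(\ast)$ holds.

*Case (c).* Choose Cantor sets $C_k\subseteq B(x_0,1/k)\setminus X$, and put $K=\{x_0\}\cup\bigcup_kC_k$. This set is compact and has no isolated points. Let $D$ be a countable dense subset of $K\setminus\{x_0\}$.

The Lipschitz functions $f:\hat X\to\mathbb R$ with $f(x_0)=0$ and $\operatorname{lip}f(x_0)=0$ form a Banach space under the Lipschitz norm. For distinct $b,b'\in D$, the functional $f\mapsto f(b)-f(b')$ is continuous on this space. It is nonzero, as a small bump at $b$ shows. By Baire's theorem, some $f$ in the space is one-to-one on $D$.

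Take $g=f\,e$ with $e\in Y\setminus\{0\}$. The set $D$ remains dense in $K$ after the removal of one point, so Lemma 2 applies. We again obtain (10) and $(\ast)$.

*Case (b).* Suppose first that $Y=\mathbb R$ and $\bar y=1$. Let $P_k$ and $\psi_k$ be given by Lemma 3 for $a_k$ and $r_k$. Define, for $x\in X$,
$$F(x)=\begin{cases}\mathbb R,&x=x_0,\\ [0,+\infty),&x\in P_k,\\ (-\infty,-\psi_k(x)],&x\in\operatorname{dom}\psi_k,\\ \emptyset,&\text{otherwise.}\end{cases}$$
For each $k$, the corresponding part of the graph is closed in $X\times\mathbb R$. These parts accumulate only over $x_0$, so $F$ is closed.

We check (1) with $\tau=1$ for $y\in F(x)+[0,+\infty)$. The only nontrivial case is $x\in\operatorname{dom}\psi_k$ and $y>-\psi_k(x)$, where $d(y,F(x))=\psi_k(x)+y$. If $y<0$, then (1) follows from Lemma 3(iii) with $s=-y$. If $y\ge0$, then $P_k\subseteq F^{-1}(y)$ and
$$d(x,P_k)\le d(x,a_k)\le\psi_k(x).$$
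Thus $F$ is regular in the direction $1$.

Let $g=d(\cdot,K)^2$, so that $\operatorname{lip}g(x_0)=0$. On $P_k$ we have $g>0$. On $X\cap\operatorname{dom}\psi_k$ we have $g\le d(\cdot,a_k)^2<\psi_k$. Therefore $H^{-1}(0)=\{x_0\}$. A sequence in $X$ along which $\psi_k\to0$ converges to $a_k$ and gives $(\ast)$.

For general $Y$, choose $y^*\in Y^*$ with $\|y^*\|=1$ and $\langle y^*,\bar y\rangle=\|\bar y\|$. Put
$$\tilde F(x)=\{y:\langle y^*,y\rangle\in F(x)\},\qquad\tilde g=g\,\bar y/\|\bar y\|.$$
We have $d(y,\tilde F(x))=d(\langle y^*,y\rangle,F(x))$, and $y^*$ maps $\operatorname{cone}B(\bar y,\delta)$ onto $[0,+\infty)$ when $\delta<\|\bar y\|$. Hence both the directional regularity and $(\ast)$ carry over. ∎

**Remark 1.** The failure in a nonzero direction already occurs for Lipschitz multifunctions with compact convex values. Let
$$K=\{0\}\cup\{2^{-k}:k\ge1\},\qquad X=(-1,1)\setminus\{2^{-k}:k\ge1\},\qquad F(x)=[x-d(x,K),\,x].$$
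Each $y\in X$ belongs to $F(y)$, and $F^{-1}(2^{-k})$ contains the interval $(2^{-k},\tfrac32 2^{-k}]$. So $F$ is regular in the direction $1$ at $(0,0)$. With $g=d(\cdot,K)^2$, however, $F+g$ omits every value $2^{-k}$. Ordinary metric regularity into Banach spaces is robust on this same $X$, by Theorem 3.

**Remark 2.** The slope criterion [11, Theorem 2] is unavailable on the incomplete spaces covered above. Suppose that $\hat X$ is a length space and that $X$ is not locally complete at $x_0$. Let $K$ consist of $x_0$ and a sequence of missing points converging to it, and take $H$ as in (10) with $M=1$. The continuous function $x\mapsto d(y,H(x))=\max\{d(x,K)-\|y\|,0\}$ has local slope $1$ wherever it is positive. Yet $H$ is regular in no direction at $(x_0,0)$.

Theorem 3 and Lemma 2 also determine which sets may be missing from the graph when both spaces are complete.

**Corollary 2.** *Let $X$ be a complete length space, $Y\ne\{0\}$ a Banach space and $N\subseteq X\times Y$. The following statements are equivalent.*

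(i) *If $F:X\rightrightarrows Y$ satisfies $D_F\subseteq N$ and is metrically regular at any point $(x_0,y_0)$ of its graph with modulus $\tau$, then $F+g$ is metrically regular at $(x_0,y_0+g(x_0))$ whenever $\tau\operatorname{lip}g(x_0)<1$.*

(ii) *For some $\theta>0$, the same holds whenever $\tau\operatorname{lip}g(x_0)<\theta$.*

(iii) *$N$ contains no oblique Cantor set.*

*Proof.* Theorem 3 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear.

Suppose that $N$ contains an oblique Cantor set $\{(x,h(x)):x\in K\}$, where $h$ is $L$-Lipschitz. Fix $x_0\in K$ and apply Lemma 2 with $g=-h$, deleting the points $(a,h(a))$ for $a\in K\setminus\{x_0\}$. The resulting $F$ satisfies $D_F\subseteq N$ and has modulus $\tau=1/(M-L)$. For large $M$ we have $\tau L<\theta$.

However, $(F+g)^{-1}(0)=\{x_0\}$, while $d(0,(F+g)(a))=0$ for every $a\in K$. Since $x_0$ is not isolated in $K$, the sum is not metrically regular at $(x_0,0)$. ∎

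For example, (iii) holds if $N$ is covered by countably many sets of the form $\{x\}\times Y$ or $X\times\{y\}$. Each of these meets an oblique Cantor set in at most one point.

Finally, Lemma 1 used the intermediate perturbations $\lambda h$, which Theorem 1(i) does not need. Without them, exactly half of the range of constants is lost. The example below is an infinite product of the familiar square-root example on the circle.

**Proposition 1.** *Let $Y$ be an abelian group with a complete translation-invariant metric, and let $X$ be a metric space such that $B(x_0,r)\setminus X$ contains no Cantor set for some $r>0$. Let $F:X\rightrightarrows Y$ be closed and metrically regular at $(x_0,y_0)$ with modulus $\tau$, and let $g$ be $L$-Lipschitz near $x_0$. If $\tau L<1/2$, then $F+g$ is metrically regular at $(x_0,y_0+g(x_0))$. This can fail when $\tau L=1/2$.*

*Proof.* If $\tau L<1/2$, we can choose $\kappa>\tau/(1-\tau L)$ with $\kappa L<1$. The proof of Lemma 1 then works with $N=1$, reading $\|y\|$ as $d(y,0)$, and involves only $S_0$ and $S_1$. The proof of Theorem 3 applies without the cutoff. It ends with a Cantor set $C\subseteq O\subseteq B(x_0,r)\setminus X$, a contradiction.

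For the example, let $Y=(\mathbb R/\mathbb Z)^{\mathbb N}$ with the metric $\sum_i2^{-i}d_{\mathbb R/\mathbb Z}(x_i,y_i)$. Let $X$ be $Y$ with a sequence of nonzero points $a_k\to0$ removed. Put $F(x)=\{2x\}$ and $g(x)=-x$.

In $Y$, each fiber of the doubling map is a coset of $\{0,\frac12\}^{\mathbb N}$, and hence a Cantor set. Its intersection with $X$ is dense in it. Choosing the nearer half in each coordinate gives
$$d(x,F^{-1}(y))=\tfrac12\,d(y,2x).$$
So $\tau=1/2$ and $L=1$. But $F+g$ is the inclusion of $X$ in $Y$, which omits every $a_k$. It is therefore not metrically regular at $(0,0)$. ∎
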